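\documentclass{amsart}
\usepackage{amsmath,amsfonts}

\title[Interlacing polynomials as principal minors]
{Interlacing Polynomials as Principal Minors of Positive Determinantal Representations: Curves, Cubics, and the Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Mdet}{\operatorname{Mdet}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Vinnikov realized polynomials that interlace a hyperbolic plane curve as principal minors of its positive self-adjoint determinantal representations. We find all dimensions and degrees in which this is always possible once powers, or arbitrary common factors, are allowed. Beyond plane curves, the cases are quadrics and cubic surfaces. The last case rests on a new theorem: every hyperbolic cubic in five variables is the determinant of a positive quaternionic $3\times3$ pencil. For curves of any degree we single out a unique representation, which varies continuously and inherits rotation and reflection symmetries.
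\end{abstract}

\maketitle

\section{Introduction}

The feasible set of a semidefinite programme is described by a linear matrix inequality (LMI). Its boundary lies on the hypersurface $\det U=0$, where
$$
U(X)=X_0A_0+\cdots+X_dA_d
$$
is a pencil of hermitian matrices. If $U(e)=I$, then $\det U$ is hyperbolic with respect to $e$, and each principal minor of order one less interlaces it. For $d=2$ both statements have a converse. Every hyperbolic form $P$ in three variables is such a determinant \cite{HV07}. Moreover, by the main new result of \cite{Vin12} (Theorem 5.4 there), one can prescribe an interlacing form $Q$ as the first principal minor, provided that $P$ is irreducible and $Q$ vanishes on the adjoint divisor of the curve. More elementary constructions from an interlacing form were given in \cite{PV13,GKVW16}.

For $d>2$ there are usually too few pencils of size $m=\deg P$, and one represents a power or another multiple of $P$ instead. This leads to the question studied here: {\em for which $d$ and $m$ is every interlacing pair $(P,Q)$, up to a common factor, the determinant and the first principal minor of a hermitian pencil with $U(e)=I$?} We prove that the answer is
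$$
d\le2,\qquad\text{or}\qquad m\le2,\qquad\text{or}\qquad (d,m)=(3,3),
$$
and that in these cases the common factor can be a power of $P$.

Much is known when no minor is prescribed. The cone of a strictly hyperbolic form has an LMI representation \cite{KN26}, while a counterexample for general hyperbolic forms is given in \cite{Ope26}. Some power of $P$ has a positive determinantal representation for quadrics \cite{NT12} and for cubic surfaces \cite{BK07}. This can fail for $m\ge4$, $d\ge3$ \cite{Br11,Sau19} and for $m=3$, $d\ge5$ \cite[Section 6]{BKSSS23}. One case is left, that of cubics in five variables. Netzer \cite{Net26} recently found quaternionic representations for a special family of singular cubics in five variables. By convexity he deduced that every cubic hyperbolicity cone in $\RR^5$ has a hermitian LMI representation of size at most $65$, with a power of a quadric as extra factor. Cao and Wang \cite{CW26} then verified for all these cubics a sum of squares condition that is necessary for a power to be representable. We show that {\em every} hyperbolic cubic in five variables has a positive quaternionic representation of size $3$. This settles the remaining case, lowers $65$ to the optimal value $5$, and yields the case $(3,3)$ above.

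Section \ref{sec:results} contains the statements and reduces the problem of prescribing a minor to a representation problem in one more variable. Section \ref{sec:curves} strengthens the theorem of \cite{Vin12} for curves by adding uniqueness, continuity and symmetry. Cubics are treated in Section \ref{sec:cubics}. Section \ref{sec:negative} shows that the list above cannot be extended and completes the proofs.

\section{From interlacing pairs to determinantal representations in one more variable}
\label{sec:results}

\subsection{}

Fix $e\in\RR^{d+1}\setminus\{0\}$, and let $D_e$ be the derivative in the direction $e$. A real form $P$ of degree $m$ is {\em hyperbolic} if $P(e)=1$ and $s\mapsto P(X+se)$ has only real zeros $s_1\le\cdots\le s_m$ for every $X\in\RR^{d+1}$. It is {\em strictly hyperbolic} if these zeros are distinct for $X\notin\RR e$. For $e=(1,x^0)$, hyperbolicity is the homogeneous version of the real zero condition of \cite{HV07,Vin12}. The {\em hyperbolicity cone} of $P$ is the set of $X$ with $s_m\le0$. We call a form {\em smooth} if its gradient has no zero in $\CC^{d+1}\setminus\{0\}$.

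An {\em interlacing pair of type $(d,m)$} consists of hyperbolic forms $P$ and $Q$ of degrees $m$ and $m-1$ such that, for every $X$, the zeros $s_j'$ of $Q(X+se)$ satisfy
$$
s_1\le s_1'\le s_2\le\cdots\le s_{m-1}'\le s_m .
$$
Multiple factors and common factors are allowed. The pair is {\em strict} if all these inequalities are strict for $X\notin\RR e$. By the Hermite--Kakeya--Obreschkoff theorem \cite[Section 6.3]{RS02}, monic real polynomials $f,g$ of degrees $m,m-1$ have real interlacing zeros if and only if $f+Yg$ has only real zeros for every real $Y$. Hence, for forms with $P(e)=Q(e)=1$,
\begin{equation}\label{eq:hko}
(P,Q)\text{ is interlacing}\iff P(X)+YQ(X)\text{ is hyperbolic for }(e,0).
\end{equation}

\begin{lem}\label{lem:dense}
The strict pairs form an open subset of the affine space of pairs of forms of degrees $m,m-1$ with $P(e)=Q(e)=1$. They are dense among the interlacing pairs.
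\end{lem}

\begin{proof}
Use coordinates $(t,x)$ with $e=(1,0)$. Openness follows from the compactness of the sphere $|x|=1$.

For density we use the operator $N_\epsilon=\prod_{j=1}^d(1+\epsilon x_j\partial_t)^m$ of Nuij \cite{Nui68}. If $f$ has only real zeros and $c\in\RR\setminus\{0\}$, then $f+cf'$ has only real zeros, each multiple zero of $f$ loses one order, and no new multiple zero appears. So for $\epsilon\ne0$, $x\neq0$ and real $Y$, both $N_\epsilon Q$ and $N_\epsilon P+YN_\epsilon Q$ have simple real zeros in $t$. Thus $N_\epsilon P$ and $N_\epsilon Q$ interlace. They have no common zero in $t$, since it would be a double zero of $N_\epsilon P+YN_\epsilon Q$ for a suitable $Y$. Now let $\epsilon\to0$.
\end{proof}

\subsection{}

A {\em positive pencil} is a pencil $U$ of complex hermitian matrices with $U(e)=I$. We write $U'$ for $U$ without its first row and column, and $\xi$ for the first standard basis vector. We call $U$ a {\em realization} of $(P,Q)$ if
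$$
\xi^*U^{-1}\xi=\frac{\det U'}{\det U}=\frac QP .
$$
This holds whenever $\det U=PH$ and $\det U'=QH$ for some form $H$. The realization has {\em exponent} $r$ if $\det U=P^r$, and hence $\det U'=P^{r-1}Q$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $d,m\ge1$.
\begin{itemize}
\item[a.] If $d\le2$, or $m\le2$, or $(d,m)=(3,3)$, then every interlacing pair of type $(d,m)$ has a realization of some exponent $r$. For $d\le2$ one can take $r=1$. For $(d,m)=(3,3)$ one can always take $r=2$, but not always $r=1$.
\item[b.] For all other $(d,m)$ there is a nonempty open set of strict pairs that have no realization of any size.
\end{itemize}
\end{thm}

{\em Outside the range of part a, therefore, neither smoothness assumptions nor a free choice of the common factor $H$ can save the statement.} The proof is completed in Section \ref{sec:negative}. For $m\le2$ and for $(3,3)$ it goes through \eqref{eq:hko} and the next lemma.

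\begin{lem}\label{lem:lift}
Let $(P,Q)$ be an interlacing pair. Suppose that
$$
\det(U(X)+YB)=(P(X)+YQ(X))^r,
$$
where $U$ is a positive pencil and $B$ is hermitian. Then a unitary conjugate of $U$ is a realization of $(P,Q)$ of exponent $r$.
\end{lem}

\begin{proof}
Taking $X=se$ and $Y=1$ gives $\det(sI+B)=s^{(m-1)r}(s+1)^r$. We may therefore assume that $B=I_r\oplus0$. For real $X$ with $P(X)\ne0$, let $\Gamma$ be the upper left $r\times r$ block of $U(X)^{-1}$. Since $\det U=P^r$, we have
$$
\det(I_r+Y\Gamma)=\det(I+YU(X)^{-1}B)=\bigl(1+YQ(X)/P(X)\bigr)^r .
$$
The matrix $\Gamma$ is hermitian, so it equals $(Q(X)/P(X))I_r$.
\end{proof}

\subsection{}

We next describe quaternionic matrices in complex terms. Let $J$ be the direct sum of three copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and set
$$
\cH=\{A\in\CC^{6\times6}\colon A^*=A,\ A^\top J=JA\},\qquad \Mdet A=\Pf(JA).
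$$
This is the usual model of the space of quaternionic hermitian $3\times3$ matrices with its Moore determinant. We have $\Mdet I=1$ and $(\Mdet A)^2=\det A$. The condition $A^\top J=JA$ says that $JA$ is skew-symmetric, and it is preserved by $A\mapsto A^*$. Hence $A\mapsto JA$ identifies the complexification of $\cH$ with the $15$-dimensional space of complex skew-symmetric $6\times6$ matrices.

\begin{thm}\label{thm:cubic}
For every hyperbolic cubic form $F$ on $\RR^5$ there is a linear map $U\colon\RR^5\to\cH$ with $U(e)=I$ and $\Mdet U(X)=F(X)$. In particular, $F^2$ is the determinant of a positive pencil of size $6$.
\end{thm}

The special case proved in \cite[Proposition 3.4]{Net26} concerns cubics with five suitably independent real singular points. The general case has two further consequences.

\begin{cor}\label{cor:lmi}
The hyperbolicity cone of a hyperbolic cubic $F$ on $\RR^5$ is defined by a hermitian LMI of size $5$, and by a real symmetric LMI of size $9$. If $F$ is smooth, no hermitian LMI of size less than $5$ defines it.
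\end{cor}

\begin{cor}\label{cor:powers}
Every hyperbolic form of degree $m$ on $\RR^{d+1}$ has a power that is the determinant of a positive pencil if and only if $d\le2$, or $m\le2$, or $m=3$ and $d\le4$.
\end{cor}

\section{Plane curves and their canonical realizations}
\label{sec:curves}

\subsection{}

Let $d=2$. Choose coordinates $(t,x_1,x_2)$ with $e=(1,0,0)$, put $\zeta=x_1+ix_2$, and write $P(t,\zeta)$ for $P(t,x_1,x_2)$. The positive pencils are then exactly the pencils
$$
U_T(t,\zeta)=tI+\bar\zeta T+\zeta T^*
$$
with $T$ a complex square matrix. We call $T$ {\em normalized} if $T_{jk}=0$ for $j>k+1$, all entries $T_{k+1,k}$ are positive, and $\xi$ is a cyclic vector of $T+zT^*$ whenever $|z|<1$.

\begin{thm}\label{thm:curves}
Let $(P,Q)$ be an interlacing pair of type $(2,m)$.
\begin{itemize}
\item[a.] If $P$ and $Q$ are coprime, there is exactly one normalized $m\times m$ matrix $T$ with $\det U_T=P$ and $\det U_T'=Q$. It depends continuously on the coprime pair.
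\item[b.] In all cases there is an $m\times m$ matrix $T$ with $\det U_T=P$, $\det U_T'=Q$ and the following two properties. If $P$ and $Q$ are invariant under $\zeta\mapsto\exp(2\pi i/n)\zeta$, then $T_{jk}=0$ unless $j-k\equiv1\pmod n$. If they are invariant under $\zeta\mapsto\bar\zeta$, then $T$ is real.
\end{itemize}
\end{thm}

The existence proof adapts the factorization method of \cite{GKVW16}. What we add is the normalization that makes the answer unique, together with its consequences. Representations with the pattern of part b, without a prescribed minor, were obtained in \cite{LeP18} for $m=n$ and in \cite{PSV21} for $m$ divisible by $n$. Taking $Q=D_eP/m$ gives them for all $m$ and $n$.

\subsection{}

We use the matrix Fej\'er--Riesz theorem; see, e.g., \cite{Eph14}. Let $M(z)$ be a square matrix Laurent polynomial that is positive semidefinite on the unit circle, with $\det M\not\equiv0$. Then $M=K^*K$ on the circle for a square matrix polynomial $K$ that is invertible for $|z|<1$. The factor $K$ is unique up to a constant unitary factor on the left. So it is unique if we require $K(0)$ to be upper triangular with positive diagonal.

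\begin{proof}[Proof of Theorem \ref{thm:curves}]
Assume first that $P$ and $Q$ are coprime. For fixed $\zeta$ write $P=\prod_l(t+\mu_l)$. By interlacing there are weights $w_l\ge0$ with
$$
\frac QP=\sum_{l=1}^m\frac{w_l}{t+\mu_l}=\sum_{k\ge0}\frac{(-1)^kh_k(\zeta)}{t^{k+1}} .
$$
Here $h_k=\sum_lw_l\mu_l^k$ is a real form of degree $k$ in $x_1,x_2$, and $h_0=1$. For $|\zeta|=1$ put $z=\zeta^2$ and
$$
M(z)=\left[\zeta^{k-j}h_{j+k}(\zeta)\right]_{j,k=0,\ldots,m-1}.
$$
The $(j,k)$ entry is a Laurent polynomial in $z$ with exponents between $-j$ and $k$. The matrix $M(z)$ is the Gram matrix of the functions $1,\sigma,\ldots,\sigma^{m-1}$ in $L^2(\nu)$, where $\nu=\sum_lw_l\delta_{\zeta\mu_l}$. By coprimality, $\nu$ has $m$ distinct atoms for all but finitely many $\zeta$, and then $M(z)>0$. Let $K$ be the unique factor of $M$ described above.

The coefficients of $\pi(\sigma)=\prod_l(\sigma-\zeta\mu_l)$ are polynomials in $z$. Let $C(z)$ be the matrix of multiplication by $\sigma$ on $\CC[\sigma]/(\pi)$ in the basis $1,\ldots,\sigma^{m-1}$, and put $N=KCK^{-1}$. This rational matrix has no pole in the open disc. When $M(z)>0$, the matrix $K(z)$ defines a unitary map $L^2(\nu)\to\CC^m$. Hence $\bar\zeta N(z)$ is hermitian with eigenvalues $\mu_l$. These are bounded on the circle, so $N$ has no pole there either. On the circle $N=zN^*$, and a comparison of Fourier coefficients gives
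$$
N(z)=T+zT^*,\qquad T=K(0)C(0)K(0)^{-1}.
$$
Thus $\det U_T=P$. The formula for $T$ shows that $T_{jk}=0$ for $j>k+1$ and that $T_{k+1,k}>0$.

We have $K(1/\bar z)^*K(z)\xi=M(z)\xi$ for $z\ne0$. As $z\to\infty$, the first factor tends to the invertible matrix $K(0)^*$ and the right-hand side stays bounded. So the polynomial $K(z)\xi$ is constant. It is a positive multiple of $\xi$ with squared norm $h_0=1$, so $K\xi=\xi$. Consequently
\begin{equation}\label{eq:krylov}
K=\left[\,\xi,\ N\xi,\ \ldots,\ N^{m-1}\xi\,\right],
\end{equation}
and $T$ is normalized. Since the unitary map $K(z)$ sends $1$ to $\xi$, we also get $\xi^*U_T^{-1}\xi=\sum_lw_l/(t+\mu_l)=Q/P$.

Conversely, let $T$ be any normalized solution. Put $N=T+zT^*$ and define $K$ by \eqref{eq:krylov}. Since $\xi^*(\bar\zeta T+\zeta T^*)^k\xi=h_k$, we have $K^*K=M$ on the circle. Moreover $K$ is invertible in the disc, and $K(0)$ is upper triangular with positive diagonal. So $K$ is the factor used above. The Cayley--Hamilton theorem gives $NK=KC$, which determines $T$.

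Now let coprime pairs converge to the coprime pair $(P,Q)$. Their matrices stay bounded, because $\tr U_T(0,\zeta)^2=\sum_l\mu_l^2$. Any limit $T$ realizes $(P,Q)$, so its matrix \eqref{eq:krylov} satisfies $K^*K=M$, and $\det K\not\equiv0$. By Hurwitz's theorem, $\det K$ has no zero in the disc. In particular $\det K(0)\ne0$, so the nonnegative entries $T_{k+1,k}$ are positive. Thus $T$ is normalized, and uniqueness gives continuity. This proves part a.

Let $|\omega|=1$ and $D=\operatorname{diag}(1,\omega,\ldots,\omega^{m-1})$. If $T$ is normalized, then so is $\bar\omega DTD^{-1}=[\omega^{j-k-1}T_{jk}]$, and this matrix realizes $(P(t,\omega\zeta),Q(t,\omega\zeta))$. Likewise the entrywise conjugate of $T$ is normalized and realizes $(P(t,\bar\zeta),Q(t,\bar\zeta))$. For coprime pairs, part b now follows from uniqueness.

In general, let $G$ be the greatest common divisor of $P$ and $Q$. Let $G_l$ be the product of the distinct irreducible factors of $G$ of multiplicity at least $l$. We scale all these forms to be $1$ at $e$, so that $G=\prod_lG_l$. The pair $(P/G,Q/G)$ and the pairs $(G_l,D_eG_l/\deg G_l)$ with $G_l\neq1$ are coprime interlacing pairs. They have all the symmetries of $(P,Q)$. Take the direct sum of their normalized matrices, starting with that of $(P/G,Q/G)$. This proves part b, since the required pattern depends only on $j-k$.
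\end{proof}

\section{Cubic threefolds and quaternionic determinantal representations}
\label{sec:cubics}

Over $\CC$, smooth cubic threefolds are known to be Pfaffian \cite{Bea00}. The issue here is reality and positivity, which we obtain by deformation. A continuity argument of this kind was used for plane curves in \cite{LP17}.

\subsection{}

The first lemma shows that a Pfaffian representation of a smooth cubic threefold can follow every first order deformation of the cubic.

\begin{lem}\label{lem:submersion}
Let $\Sigma(X)$ be a complex skew-symmetric $6\times6$ matrix of linear forms in five variables such that $\Pf\Sigma$ is smooth. Then every cubic form lies in the ideal generated by the fifteen $4\times4$ Pfaffians $q_{jk}$ of $\Sigma$.
\end{lem}

\begin{proof}
Let $\cG\subset\CC^{15}$ be the set of skew-symmetric matrices of rank at most $2$. It is the cone over the Grassmannian of planes in $\CC^6$, and its ideal is generated by the $4\times4$ Pfaffians, which are the Pl\"ucker quadrics. Its coordinate ring is Gorenstein of dimension $9$ \cite[Section 7.3]{BH93}. The graded pieces have dimensions $1,15,105,490,1764,\ldots$, and the Hilbert series is
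$$
\frac{1+6\tau+6\tau^2+\tau^3}{(1-\tau)^9}.
$$

The partial derivatives of $\Pf\Sigma$ are linear combinations of the $q_{jk}$. By smoothness, $\Sigma(X)\notin\cG$ for $X\ne0$. So the image $L$ of $\Sigma$ has dimension $5$ and meets $\cG$ only in $0$. Since $\dim(L+\cG)\le14$, we can choose $w\notin L+\cG$. Then $\tilde L=L+\CC w$ also meets $\cG$ only in $0$.

The nine linear equations of $\tilde L$ are therefore a regular sequence in the coordinate ring of $\cG$. The quotient $E$ is a graded Artinian Gorenstein algebra with Hilbert function $1,6,6,1$. In particular the multiplication $E_1\times E_2\to E_3$ is a perfect pairing. Let $\ell\in E_1$ be the equation of $L$ in $\tilde L$. As $\ell\ne0$, we have $\ell E_2=E_3$. So $E/\ell E\cong\CC[X]/(q_{jk})$ vanishes in degree $3$.
\end{proof}

\begin{lem}\label{lem:connected}
The set $\cS$ of smooth strictly hyperbolic cubics on $\RR^5$ is connected, and it is dense in the set of hyperbolic cubics.
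\end{lem}

\begin{proof}
By \cite{Nui68}, the strictly hyperbolic cubics form a connected open subset of the affine space $\{F(e)=1\}$, and they are dense among the hyperbolic cubics. They have no real singular points. Removing a semialgebraic set of codimension at least $2$ from a connected open set leaves a connected dense subset. It is therefore enough to show that the real cubics with a nonreal singular point have codimension at least $2$.

In suitable real coordinates, a given nonreal point of $\PP^4$ is $Z=(1,i,0,0,0)$. We claim that $F\mapsto\nabla F(Z)$ maps the real cubics onto $\CC^5$. The terms $X_jg_j(X_0,X_1)$, $j=2,3,4$, give arbitrary values to the last three components and do not affect the first two. The real binary cubics in $X_0,X_1$ map bijectively onto the first two components, because such a cubic with double zeros at $(1,\pm i)$ vanishes. This proves the claim.

Being singular at $Z$ thus imposes $10$ independent real conditions, while $Z$ depends on $8$ real parameters. So the set in question has codimension at least $2$ among all real cubics. It is invariant under scaling, so the same holds in $\{F(e)=1\}$.
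\end{proof}

\subsection{}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Let $\cR$ be the set of cubics $\Mdet U$, where $U\colon\RR^5\to\cH$ is linear and $U(e)=I$. For $F=\Mdet U$ we have
\begin{equation}\label{eq:double}
\det(U(X)+sI)=F(X+se)^2,
\end{equation}
so $F$ is hyperbolic.

{\em The set $\cR$ is closed.} By \eqref{eq:double}, for each real $X$ the number $\tr U(X)^2$ is a polynomial in the coefficients of $F$. So if a sequence in $\cR$ converges, the corresponding pencils are bounded and have a convergent subsequence.

{\em The set $\cR$ meets $\cS$.} The singular locus of the hypersurface $\{\Pf=0\}\subset\PP^{14}$ is the Grassmannian, of dimension $8$. Since $\Pf J\neq0$, the hyperplanes through $[J]$ have no base point on this hypersurface. By Bertini's theorem, the intersection of ten general such hyperplanes misses the singular locus and is transversal to the smooth part. Thus $\Pf\Sigma$ is smooth for a nonempty Zariski open set of complex pencils $\Sigma$ with $\Sigma(e)=J$. The pencils $JU$ are Zariski dense among all complex pencils with this value at $e$. So some $F=\Mdet U\in\cR$ is smooth.

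This $F$ is strictly hyperbolic. Otherwise there is a real $X\ne0$ such that $s=0$ is a multiple zero of $F(X+se)$. By \eqref{eq:double}, the hermitian matrix $U(X)$ then has rank at most $2$. So all $4\times4$ Pfaffians of $JU(X)$ vanish, and $F$ is singular at $X$.

{\em The set $\cR\cap\cS$ is open in $\cS$.} Let $F=\Mdet U\in\cR$ be smooth. Consider the map $\tilde U\mapsto\Mdet\tilde U$ from all linear maps $\RR^5\to\cH$ to all real cubics. Its complexified differential at $U$ sends a skew-symmetric matrix $[b_{jk}]$ of linear forms to $\sum_{j<k}\pm b_{jk}q_{jk}$. This is surjective by Lemma \ref{lem:submersion}, and hence so is the real differential. By the implicit function theorem, every real cubic $\tilde F$ near $F$ equals $\Mdet\tilde U$ for some $\tilde U$ with $\tilde U(e)>0$.

If $\tilde F(e)=1$, then $S=\tilde U(e)^{-1/2}$ has determinant $1$. It lies in $\cH$, being a real polynomial in $\tilde U(e)$. The pencil $S\tilde US$ takes values in $\cH$, equals $I$ at $e$, and satisfies
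$$
\Mdet(S\tilde US)=\Pf(S^\top J\tilde US)=\det S\cdot\Mdet\tilde U=\tilde F .
$$
So $\tilde F\in\cR$.

Since $\cS$ is connected, these three facts give $\cS\subseteq\cR$. Since $\cS$ is dense and $\cR$ is closed, $\cR$ contains every hyperbolic cubic.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lmi}]
Take $U$ from Theorem \ref{thm:cubic}. By \eqref{eq:double}, the cone is $\{X\colon U(X)\ge0\}$, and every eigenvalue of $U(X)$ is at least double. By Cauchy's interlacing theorem, the $5\times5$ matrix $U'(X)$ has the same smallest eigenvalue as $U(X)$. So it defines the same cone. Similarly, the real symmetric $12\times12$ form of $U(X)$ has eigenvalues of multiplicity at least $4$, and three rows and the corresponding columns can be deleted.

Now let $F$ be smooth, and suppose that a hermitian pencil $V$ of size $n\le4$ defines its cone. After restricting to the range of $V(e)$ we may assume that $V(e)>0$. Then $\det V$ vanishes on the boundary of the cone, which is Zariski dense in the irreducible hypersurface $F=0$. So $F$ divides $\det V$, and it does so exactly once, because $n\le4$. It follows that $\adj V$ has rank one over the domain $\CC[X]/(F)$.

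This graded ring is factorial. Indeed it is normal, and the Picard group of a smooth hypersurface in $\PP^4$ is generated by the hyperplane class \cite[Chapter IV, Section 3]{Har70}. Hence $\adj V\equiv vw^\top\pmod F$, where $v$ and $w$ are nonzero homogeneous vectors whose degrees add up to $n-1\le3$. Transposing if necessary, we may assume that $\deg v\le1$. From $V\adj V\equiv0$ we get $Vv\equiv0\pmod F$. The entries of $Vv$ have degree at most $2$, so $Vv=0$ identically. This contradicts $\det V\not\equiv0$.
\end{proof}

\section{Wronskians and interlacing pairs without a realization}
\label{sec:negative}

\subsection{}

The {\em Wronskian} of a pair is $W(P,Q)=Q\,D_eP-P\,D_eQ$. Sums of squares were used as obstructions to representing powers in \cite{NPT13,KPV15}. The following variant allows any common factor.

\begin{lem}\label{lem:sos}
If $(P,Q)$ has a realization, then $W(P,Q)$ is a sum of squares of real polynomials.
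\end{lem}

\begin{proof}
Differentiating $\xi^*U^{-1}\xi=Q/P$ in the direction $e$ gives $W(P,Q)=\|PU^{-1}\xi\|^2$. It remains to see that $PU^{-1}\xi$ is a polynomial vector. For real $X$, let $\xi=\sum\xi_\lambda$ be the decomposition into eigenvectors of $U(X)$ with distinct eigenvalues $\lambda$. Then
$$
\sum_\lambda\frac{\|\xi_\lambda\|^2}{s+\lambda}=\frac{Q(X+se)}{P(X+se)},
$$
so $P(X-\lambda e)=0$ whenever $\xi_\lambda\neq0$. Writing $P(X-se)=\sum_kc_k(X)s^k$, we obtain $\sum_kc_kU^k\xi=0$. Since $c_0=P$, this gives $PU^{-1}\xi=-\sum_{k\ge1}c_kU^{k-1}\xi$.
\end{proof}

We construct pairs by choosing $Q$ first.

\begin{lem}\label{lem:residue}
Let $Q$ be a hyperbolic form of degree $m-1$ without multiple factors. Let $R$ be a real form of degree $m$ with $R\,D_eQ\ge0$ at all real zeros of $Q$. Choose a real linear form $\ell$ such that $P=\ell Q-R$ satisfies $P(e)=1$. Then $(P,Q)$ is an interlacing pair, and $W(P,Q)\equiv R\,D_eQ\pmod Q$.
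\end{lem}

\begin{proof}
For general real $X$, the zeros $s_j'$ of $Q(X+se)$ are simple, and
$$
\frac{P(X+se)}{Q(X+se)}=s+c-\sum_j\frac{c_j}{s-s_j'},\qquad c\in\RR,\quad c_j=\frac{R}{D_eQ}(X+s_j'e)\ge0 .
$$
The right-hand side is nonreal for nonreal $s$. So $(P+YQ)(X+se)$ has only real zeros for every real $Y$. By continuity this holds for all real $X$, and \eqref{eq:hko} applies. The congruence follows from $P\equiv-R\pmod Q$.
\end{proof}

\subsection{}

\begin{prop}\label{prop:examples}
There are interlacing pairs of types $(3,4)$ and $(4,3)$ whose Wronskians are not sums of squares.
\end{prop}

This phenomenon is not new: closely related examples are the specialized V\'amos quartic \cite[Proposition 4.9]{Sau19} and the cubic in six variables of \cite[Section 6]{BKSSS23}. We give pairs of exactly the required types that can be checked by hand.

\begin{proof}
A linear change of coordinates allows us to choose $e$ freely. In both examples we take $e=(\epsilon,1,0,\ldots,0)$ with $\epsilon>0$ small, and we omit the positive constant that normalizes $Q$. We use the standard fact that the sums of squares of bounded degree form a closed set.

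{\em Type $(3,4)$.} In the variables $u,v,x,y$ put
\begin{gather*}
Q_0=uv-x^2-\epsilon y^2,\qquad G=v^2y^2+y^4+u^3v-3uvy^2,\\
Q=uQ_0,\qquad R=G+\epsilon^{-1}(v^2+y^2)Q_0 .
\end{gather*}
Then $Q$ is hyperbolic, and $D_eQ=\epsilon Q_0+u^2+\epsilon uv$. Where $u=0$, we have $R=-\epsilon^{-1}x^2(v^2+y^2)\le0$ and $D_eQ=\epsilon Q_0\le0$. Where $Q_0=0$, we have $uv\ge0$. So there $D_eQ\ge0$, and $R=G\ge0$ by the inequality of arithmetic and geometric means.

Lemma \ref{lem:residue} now gives an interlacing pair. Substituting $u=1$, $v=x^2+\epsilon y^2$ into its Wronskian gives a positive multiple of $(1+\epsilon v)G$. As $\epsilon\to0$, the latter polynomial in $x,y$ tends to
$$
x^4y^2+y^4+x^2-3x^2y^2 .
$$
This is the sextic of Choi and Lam \cite{CL77}, which is not a sum of squares. So the Wronskian is not a sum of squares for small $\epsilon$.

{\em Type $(4,3)$.} In the variables $u,v,x,y,z$ put
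\begin{align*}
Q&=uv-x^2-4y^2-z^2,\\
R&=v(4x^2+y^2+z^2)-18xyz-12u(x^2+y^2)+2uz^2+9u^3 .
\end{align*}
Then $Q$ is hyperbolic, and $D_eQ=u+\epsilon v$. The substitution $u=1$, $v=x^2+4y^2+z^2$ turns $R$ into
$$
g=(2\rho+z^2-3)^2+9(xy-z)^2-(1-\rho)z^2,\qquad \rho=x^2+y^2 .
$$

We check that $g\ge0$. This is clear if $\rho\ge1$, so let $\rho<1$, and hence $|xy|\le1/2$. If $|z|\ge3/4$, then $3|xy-z|\ge3|z|-3/2\ge|z|$, so the second term dominates the third. If $|z|<3/4$, then $3-2\rho-z^2\ge2(1-\rho)+7/16$. The first term is then at least $\frac72(1-\rho)$ and dominates the third.

Next, suppose that $g=\|f\|^2$ for a vector $f$ of real polynomials. These have degree at most $2$, and they vanish at the zeros $(\pm\sqrt{3/2},0,0)$ and $(0,\pm\sqrt{3/2},0)$ of $g$. Hence
$$
f=a(2x^2+2y^2-3)+bz^2+cxy+hz+kxz+lyz
$$
with constant real vectors $a,b,c,h,k,l$. The coefficients of $1$, $z^4$, $x^2y^2$ and $xyz$ give, in this order,
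$$
\|a\|=1,\qquad\|b\|=1,\qquad\|c\|=3,\qquad\langle c,h\rangle=-9 .
$$
So $\|h\|\ge3$. The coefficient of $z^2$ then gives $2=\|h\|^2-6\langle a,b\rangle\ge3$, a contradiction. Thus $g$ is not a sum of squares.

The points with $u\ne0$ are dense in the real zero set of $Q$, and $R\,D_eQ$ has even degree. So $g\ge0$ implies the hypothesis of Lemma \ref{lem:residue}. Under our substitution, the Wronskian of the resulting pair becomes a positive multiple of $(1+\epsilon v)g$. The latter tends to $g$ as $\epsilon\to0$, so the Wronskian is not a sum of squares for small $\epsilon$.
\end{proof}

\subsection{}

We can now assemble the results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
a. The case $d=2$ is contained in Theorem \ref{thm:curves}, and $d=1$ follows by adding a dummy variable. The case $m=1$ is trivial.

For $m=2$, the form $F=P+YQ$ is a hyperbolic quadric by \eqref{eq:hko}. So $F=\ell_0^2-\sum_{j=1}^{d+1}\ell_j^2$, where at $(e,0)$ the linear form $\ell_0$ equals $1$ and the other $\ell_j$ vanish. As in \cite{NT12}, take anticommuting hermitian involutions $\gamma_1,\ldots,\gamma_{d+1}$ of some size $2r$. Then $\det(\ell_0I+\sum_j\ell_j\gamma_j)=F^r$, and Lemma \ref{lem:lift} applies.

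For $(d,m)=(3,3)$, the form $P+YQ$ is a hyperbolic cubic in five variables. Theorem \ref{thm:cubic} and Lemma \ref{lem:lift} give a realization of exponent $2$. By Lemma \ref{lem:dense}, the strict pairs form a nonempty open set of dimension $19+9=28$. The positive pencils of size $3$ depend on only $27$ real parameters, so exponent $1$ is not always possible.

b. Here $d\ge3$, $m\ge4$, or $d\ge4$, $m\ge3$. Start from a pair given by Proposition \ref{prop:examples}. Adding dummy variables does not make its Wronskian a sum of squares. To raise the degree by $k$, multiply $P$ and $Q$ by $\ell^k$, where $\ell$ is linear and $\ell(e)=1$. This multiplies the Wronskian by $\ell^{2k}$. The product is still not a sum of squares, since a real linear form that divides $\sum f_j^2$ divides every $f_j$.

So there is an interlacing pair of type $(d,m)$ whose Wronskian is not a sum of squares. This is an open condition. By Lemma \ref{lem:dense}, it holds on a nonempty open set of strict pairs. By Lemma \ref{lem:sos}, none of them has a realization.
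\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:powers}]
For $d\le2$ or $m\le2$, apply Theorem \ref{thm:main} with $Q=D_eP/m$. For $m=3$ and $d\le4$, apply Theorem \ref{thm:cubic}, adding dummy variables if necessary.

For $m=3$ and $d\ge5$, take an interlacing pair of type $(d-1,3)$ with no realization. By Lemma \ref{lem:lift}, no power of the hyperbolic cubic $P+YQ$ is the determinant of a positive pencil. For all $m\ge4$ and $d\ge3$, there are hyperbolic forms no power of which has a positive real symmetric representation \cite[Proposition 4.7 and Theorem 4.14]{Sau19}. This covers hermitian pencils too, since passing to the real form of a pencil squares its determinant.
\end{proof}

We end with two questions that these results leave open.
\begin{enumerate}
\item Outside the range of Theorem \ref{thm:main}a, which individual forms $P$ have the property that every interlacing pair $(P,Q)$ has a realization?
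\item Theorem \ref{thm:curves}, with $Q=D_eP/m$, gives a continuous choice of positive pencil for the ternary hyperbolic forms without multiple factors. Is there a continuous choice for all ternary hyperbolic forms of degree $m$?
\end{enumerate}

\end{document}
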